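# Bayes and Optimization Near Initialization: A Polynomial Equivalence for Smooth Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares Bayesian learning with optimization for neural networks without taking a width limit. We fix a smooth architecture, use standard Gaussian weights with $1/\sqrt{\text{fan-in}}$ scaling, and let the widths be arbitrary. Bottlenecks, normalization, and attention or recurrence over a fixed number of tokens are allowed, but ReLU is not. For smooth bounded losses, we prove that the two approaches learn the same tasks at polynomial cost in samples. If any algorithm attains a given risk at root mean square distance $\rho$ from initialization, the Gibbs posterior attains that risk up to $\delta$ from $\mathrm{poly}(\rho/\delta)$ samples. Conversely, empirical risk minimization regularized toward the initialization matches the Gibbs posterior at inverse temperature $\lambda$ from $\mathrm{poly}(\lambda/\delta)$ samples. The polynomials do not depend on the widths, the input dimension, or the distribution of the normalized data. The proof rests on a maximal inequality that controls the network and its Hessian trace at all weights simultaneously. This inequality also gives a $\mathrm{poly}(t)$ bound on the KL divergence of noiseless gradient flow and a $\mathrm{poly}(\rho)/\sqrt m$ uniform generalization bound. Finally, it shows that the outputs after a fixed number of gradient steps can be approximated from a width-independent number of forward passes through untrained networks.

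## 1 Introduction

A neural network with random weights can be turned into a predictor in two ways. Optimization draws the weights once and moves them until they fit the data. Bayesian learning gives more probability to the draws that already fit. Experiments suggest that the two generalize similarly [10, 22, 28], and this has led to the hypothesis that gradient descent succeeds because good networks occupy a large prior volume.

In high dimension there is no general reason for such a connection. Optimization needs a good network to be *close* to a typical draw, whereas Bayesian learning needs good networks to be *probable*. A set can be close to every point and still have probability zero. Any comparison that is uniform in the number of parameters must therefore use the structure of the network.

Hu and Huang [16] compared the two approaches through the Jacobian of training. They wrote the KL divergence between trained and initial weights as an energy term minus an entropy term, the latter being governed by the Hessian trace. For fully connected networks in the infinite width limit, they showed that both terms stay finite. Their argument uses kernels that remain constant during training, a property that can fail at finite width or in the presence of one narrow layer [20]. This leads to our first question. **Q1 –** *Is the KL divergence of noiseless training bounded uniformly over all widths, including those at which the network learns features?*

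They also describe a trade-off in which Bayesian learning generalizes better and optimization is cheaper. It is based on a PAC-Bayesian bound that the posterior minimizes by construction, so it does not tell us how far apart the two methods are. Our main question is the following. **Q2 –** *Can each method learn whatever the other learns, from a number of samples that does not grow with the network?*

Finally, their algorithm TransBL recovers the posterior by reweighting trained networks. **Q3 –** *Can this transformation be reversed, so that the result of training is recovered from prior samples?*

We answer all three questions for every fixed smooth architecture in the sense of Section 3.1, with Gaussian initialization, normalized inputs and arbitrary widths. Our contributions are as follows:

1) We prove a maximal inequality. With high probability over the initialization, the output, gradient and Hessian trace at *every* parameter are bounded by a polynomial in its distance from the initialization. The widths do not enter, even logarithmically (Theorem 2).

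2) For smooth nonnegative losses, gradient flow run for time $t$ has KL divergence $\mathrm{poly}(t)$ from the prior (Theorem 3). For bounded Lipschitz losses, the whole ball of radius $\rho$ around the initialization generalizes at rate $\mathrm{poly}(\rho)/\sqrt m$ (Theorem 4).

3) Our main result is that the Bayesian free energy and the optimal regularized loss bound each other, with a polynomial change of parameter (Theorem 5). For smooth bounded losses, each method therefore matches the other from polynomially many samples (Corollary 6). The degree of the polynomial in Theorem 5 must depend on the architecture (Proposition 7). The equivalence concerns samples and makes no claim about running time.

4) The outputs on a fixed number of inputs after a fixed number of gradient steps, of any size, are approximately a function of boundedly many correlated prior samples. Hence an infinite width limit for these forward passes, Gaussian or not, implies a limit for training (Theorem 8).

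## 2 Background

This section fixes notation and states the known results that we use. Related works are discussed in Appendix A, and all proofs are in Appendices C and D.

**Problem Setup** The parameter $\theta\in\mathbb R^N$ has prior $p=\mathcal N(0,I)$, which is also the law of the initialization $\theta_0$. The output on input $s$ is $Y(\theta,s)$. The training set $S=\{(s_a,z_a)\}_{a=1}^m$ consists of independent draws from a distribution $D$, with labels in $[-1,1]$. For a loss $l$ with values in $[0,1]$, the expected and empirical losses are

$$R(\theta)=\mathbb E_{(s,z)\sim D}[l(Y(\theta,s),z)],\qquad r(\theta)=\frac1m\sum_{a=1}^m l(Y(\theta,s_a),z_a).$$

**PAC-Bayesian Bounds** We use the following standard form.

**Theorem 1** (Catoni; see Section 2 of [2]). *For any $\lambda>0$ and any distribution $q$ depending on $S$,*

$$\mathbb E_S\,\mathbb E_q[R]\le \mathbb E_S\Big[\mathbb E_q[r]+\frac{D_{\rm KL}(q\|p)}{\lambda}\Big]+\frac{\lambda}{8m}.$$

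*With probability at least $1-\delta$, the same inequality holds without $\mathbb E_S$ once $\log\frac1\delta$ is added to the divergence.*

**Bayesian Learning** The Gibbs measure of a function $L\ge0$ is $p_\lambda\propto e^{-\lambda L}p$. For $L=r$ we call it the Gibbs posterior. It attains the minimum in the variational formula for the free energy,

$$F_{\rm Bayes}(\lambda):=-\frac1\lambda\log\mathbb E_p[e^{-\lambda L}]=\min_q\Big\{\mathbb E_q[L]+\frac1\lambda D_{\rm KL}(q\|p)\Big\}.\tag{1}$$

Talagrand's inequality [27] states that for every $q$ there is a coupling of $\theta\sim q$ and $\theta_0\sim p$ with

$$\mathbb E\|\theta-\theta_0\|^2\le 2D_{\rm KL}(q\|p).\tag{2}$$

**Energy and Entropy** Let $f$ be a smooth injective map with nonzero Jacobian determinant, and let $q$ be the law of $f(\theta_0)$. As in [16], set $\Delta V=\frac12\|f(\theta_0)\|^2-\frac12\|\theta_0\|^2$ and $\Delta S=\log|\det\nabla f(\theta_0)|$. A change of variables gives $\log\frac qp(f(\theta_0))=\Delta V-\Delta S$. For the gradient flow $\frac{\rm d}{{\rm d}t}\theta_t=-\nabla L(\theta_t)$, Liouville's formula gives

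$$\Delta V-\Delta S=-\int_0^t\mathsf N L(\theta_\tau)\,{\rm d}\tau,\qquad \mathsf N L(\theta):=\theta\cdot\nabla L(\theta)-\operatorname{Tr}\nabla^2L(\theta).\tag{3}$$

## 3 Networks of Arbitrary Width

### 3.1 Network Definition

A *unit* is a real function of $\theta$ obtained from the constant $1$ by finitely many applications of three rules. The coefficients $\alpha_j$ below are numbers that do not depend on $\theta$.

- **(N1) Nonlinearity.** Form $\phi(u_1,\dots,u_k)$, where $\phi\in C^\infty(\mathbb R^k)$, and $\phi$ and each of its derivatives grow at most polynomially.
- **(N2) Pooling.** Form $\sum_j\alpha_ju_j$, where $\sum_j|\alpha_j|\le1$.
- **(N3) Weight layer.** Form $(Wx)_i$, where $x=(\alpha_ju_j)_j$, $\sum_j\alpha_j^2\le1$, and the entries of the matrix $W$ are distinct coordinates of $\theta$. We require a list $x^1,\dots,x^b=x$ in which each vector is a smooth function of the coordinates outside $W$ and of the products of $W$ with the earlier vectors.

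In a feedforward layer $b=1$, and the last requirement says that $x$ does not depend on $W$. In a recurrent layer, $b$ counts the uses of $W$.

The *architecture* of a unit is defined recursively. It records the last rule applied, the function $\phi$ or the number $b$, and the architectures of the arguments. In (N2) and (N3), all the $u_j$ must have the same architecture, which is recorded once. The architecture does **not** record the number of terms in these two rules, the coefficients $\alpha_j$, or which coordinates of $\theta$ are used.

A fully connected layer of fan-in $n$ is (N3) with $\alpha_j=n^{-1/2}$. An input $s\in\mathbb R^{n_0}$ with $\|s\|^2\le n_0$ enters through $\alpha=s/\sqrt{n_0}$ and $u_j=1$. A single parameter is a unit by (N3), and a label is a unit by (N2). Convolutions use (N3). Tanh, softplus, GELU, gates, residual connections and softmax over a fixed number of tokens use (N1). Layer normalization with a positive regularizer combines (N1) and (N2). An attention logit $n^{-1}\sum_{i,j}(W_Q)_{ij}x_jk_i$ is (N3), with the query matrix $W_Q$ regarded as a single row.

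From now on, the outputs $Y(\cdot,s)$ are units with a common architecture. We call a loss *smooth* if it is the restriction of a function allowed in (N1). Its empirical average is then a unit whose architecture depends on neither $S$ nor $m$.

The letters $C$ and $\kappa$ denote constants that depend only on the architectures involved, including any smooth loss. Their values may change between statements.

### 3.2 A Maximal Inequality

For a unit $u$, define

$$M_u(\theta)=|u(\theta)|+\|\nabla u(\theta)\|+\|\nabla^2u(\theta)\|_{\rm Fro}+|\theta\cdot\nabla u(\theta)|+|\operatorname{Tr}\nabla^2u(\theta)|.$$

The last two terms bound the rates of change of energy and entropy in Eq. (3).

**Theorem 2.** *For every architecture there are constants $\kappa$ and $C_1,C_2,\dots$ such that, for every unit $u$ with this architecture,*

$$\Lambda_u(\theta_0):=\sup_{h\in\mathbb R^N}\frac{M_u(\theta_0+h)}{(1+\|h\|)^\kappa}\qquad\text{satisfies}\qquad\mathbb E_{\theta_0\sim p}[\Lambda_u^k]\le C_k\quad\text{for all }k\ge1.$$

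The difficulty lies in the supremum. A sum $n^{-1/2}\sum_jw_ju_j$ is of order one because of cancellation, and a shift $h$ chosen after seeing the weights can correlate the $u_j$ with the $w_j$. A union bound over $h$ would cost a factor that grows with $N$.

We use instead that $-\mathsf N$ generates the Ornstein–Uhlenbeck semigroup. The value of a unit is therefore a mixture of Gaussian averages of $(1+\mathsf N)u$. At noise variance of order $t$, a shift of length $\rho$ carries only $\mathcal O(\rho^2/t)$ nats of information, so it costs a factor $\rho/\sqrt t$ in the cancellation. This factor is integrable at $t=0$.

## 4 Generalization of Optimization

### 4.1 KL Divergence of Noiseless Training

**Theorem 3.** *(a) Let $L\ge0$ be a unit. Its gradient flow exists for all $t\ge0$, and the law $q_t$ of $\theta_t$ satisfies*

$$D_{\rm KL}(q_t\|p)\le Ct(1+t)^\kappa .$$

*(b) Let $L_1,\dots,L_I$ be units with a common architecture, and let $\theta_i=\theta_{i-1}-\eta_i\nabla L_i(\theta_{i-1})$ with $0<\eta_i\le\eta$ and $\sum_i\eta_i=T$. Let $\rho\ge1$ and $\delta\in(0,1)$, and suppose $\eta T\le\delta/(C\rho^\kappa)$. Then for every measurable set $A$,*

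$$\Pr\big(\theta_I\in A,\ \max_i\|\theta_i-\theta_0\|\le\rho\big)\le e^{CT\rho^\kappa/\delta}\,p(A)+\delta .$$

Part (b) covers SGD with small steps and any fixed sequence of mini-batches. Part (a) answers Q1. Suppose the flow is run on the empirical average of a smooth nonnegative surrogate loss, and let $l$ be any loss with values in $[0,1]$, such as the classification error. For each $t$, Theorem 1 gives, with probability at least $1-\delta$,

$$\mathbb E_{q_t}[R]\le\mathbb E_{q_t}[r]+\sqrt{\frac{Ct(1+t)^\kappa+\log(1/\delta)}{2m}} .$$

### 4.2 Uniform Convergence

For Lipschitz losses, we can drop all assumptions on the algorithm except for the distance it travels.

**Theorem 4.** *Let $l$ take values in $[0,1]$ and be $1$-Lipschitz in its first argument. For every $\rho\ge0$,*

$$\mathbb E_{S,\theta_0}\Big[\sup_{\|\theta-\theta_0\|\le\rho}|R(\theta)-r(\theta)|\Big]\le\frac{C(1+\rho)^\kappa}{\sqrt m}.$$

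The reason is that the Gaussian process $m^{-1/2}\sum_ag_aY(\theta,s_a)$ is itself a unit with one more layer.

## 5 Equivalence of Bayesian Learning and Optimization

### 5.1 Free Energy and Regularized Loss

For a unit $L\ge0$ and $T>0$, consider minimization with a penalty on the distance from initialization:

$$\hat\theta_T\in\arg\min_\theta\Big\{L(\theta)+\frac{\|\theta-\theta_0\|^2}{2T}\Big\},\qquad F_{\rm opt}(T)=\mathbb E_{\theta_0}\min_\theta\Big\{L(\theta)+\frac{\|\theta-\theta_0\|^2}{2T}\Big\}.\tag{4}$$

Here $\hat\theta_T$ is any measurable choice of a global minimizer. The objective need not be convex, and $\hat\theta_T$ need not be continuous in $\theta_0$.

**Theorem 5.** *For every unit $L\ge0$ and all $\lambda,T>0$,*

$$F_{\rm opt}(\lambda)\ \le\ F_{\rm Bayes}(\lambda)\ \le\ F_{\rm opt}(T)+\frac{C(1+T)^\kappa}{\lambda}.\tag{5}$$

*The law $\hat q_T$ of $\hat\theta_T$ satisfies $D_{\rm KL}(\hat q_T\|p)\le C(1+T)^\kappa$. If in addition $L\le1$, then for all $\delta\in(0,1)$,*

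$$p\big(L\le F_{\rm opt}(T)+\delta\big)\ge\exp\big(-C(1+T)^\kappa/\delta\big).\tag{6}$$

The left inequality in Eq. (5) is the known dual form of Talagrand's inequality [6], and it holds for any function. It says that probable sets are close. The right inequality is a converse for neural networks: if low loss is close, then low loss is probable.

Eq. (6) is a quantitative form of the volume hypothesis. On average, $\exp(\mathrm{poly}(T)/\delta)$ draws from the prior suffice to find a network whose loss is at most $F_{\rm opt}(T)+\delta$, whatever the number of parameters.

### 5.2 Sample Complexity

**Corollary 6.** *Let $l$ be a smooth loss with values in $[0,1]$, and let $\delta\in(0,1)$.*

*(a) Let $\hat\theta$ be the output of any algorithm started at $\theta_0\sim p$, using any amount of data and computation. Suppose $\mathbb E\|\hat\theta-\theta_0\|^2\le\rho^2$ with $\rho\ge1$. If $\lambda\ge C(\rho/\delta)^\kappa$ and $m\ge\lambda/\delta$, the Gibbs posterior on $m$ samples satisfies*

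$$\mathbb E_S\,\mathbb E_{p_\lambda}[R]\le\mathbb E[R(\hat\theta)]+\delta .$$

*(b) Let $p_\lambda$ be the Gibbs posterior of any training set, with $\lambda\ge1$. If $T=2\lambda/\delta$ and $m\ge C(\lambda/\delta)^\kappa$, the minimizer (4) of the empirical loss on $m$ fresh samples satisfies*

$$\mathbb E[R(\hat\theta_T)]\le\mathbb E_{p_\lambda}[R]+\delta .$$

This answers Q2. Gradient flow on a smooth nonnegative surrogate has $\mathbb E\|\theta_t-\theta_0\|^2\le Ct$, by Eq. (7) below. Whatever it learns in time $t$ is therefore learned by the Gibbs posterior of the same network from $\mathrm{poly}((1+t)/\delta)$ samples.

### 5.3 An Illustrative Example

No single polynomial works for all architectures. Fix integers $k\ge1$ and $\rho\ge2$, let $n=\rho^{2k+2}$, and consider

$$L(a,w)=\frac12\tanh^2\Big(\frac a\rho-1\Big)+\frac1{2n}\sum_{j=1}^n\sin^2(a^kw_j).$$

This is a unit whose architecture depends only on $k$. An optimizer can increase $a$ and then correct each $w_j$ by a tiny amount. A prior sample must get most of the $w_j$ right by chance.

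**Proposition 7.** *For this unit, $F_{\rm opt}(80\rho^2)\le\frac1{40}$ and $F_{\rm Bayes}(\rho^{2k+2})\ge\frac1{20}$. Hence Eq. (5) requires $\kappa\ge k+1$ for this architecture.*

## 6 Recovering Optimization from Prior Samples

Fix $m$ and a finite list of architectures. Let $\mathcal F$ be the set of all maps $Y=(Y_1,\dots,Y_m)$ whose coordinates are units with architectures from the list. These coordinates may include outputs on both training and test inputs. Fix $\mathcal L_1,\dots,\mathcal L_I\in C^1(\mathbb R^m)$ and run

$$\theta_i=\theta_{i-1}-\nabla(\mathcal L_i\circ Y)(\theta_{i-1}),\qquad i=1,\dots,I.$$

The step sizes are absorbed into the $\mathcal L_i$ and are arbitrary, so training need not be invertible.

Let $\xi_0=\theta_0,\xi_1,\xi_2,\dots$ be independent draws from $p$. For a finitely supported sequence $v$ with $\sum_jv_j^2=1$, put $\theta^v=\sum_jv_j\xi_j$. Each $\theta^v$ is a prior sample, chosen without reference to the data.

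**Theorem 8.** *For every $\delta>0$ there are $v^1,\dots,v^K$ and a bounded continuous function $\psi$ such that, for all $Y\in\mathcal F$,*

$$\Pr\Big(\big\|Y(\theta_I)-\psi\big(Y(\theta^{v^1}),\dots,Y(\theta^{v^K})\big)\big\|>\delta\Big)\le\delta .$$

*Consequently, if $Y_n\in\mathcal F$ and the finite-dimensional laws of $v\mapsto Y_n(\theta^v)$ converge, then $Y_n(\theta_I)$ converges in law. For the given losses, its limit is determined by the limits of these laws.*

This answers Q3. As in TransBL, the construction uses importance weights. Here they simulate the displacement of the parameters, and no trained network is ever evaluated.

## 7 Conclusion

For smooth networks with Gaussian initialization, the energy and entropy terms of [16] can be controlled without a kernel limit. They grow polynomially with the distance from initialization, uniformly over all widths. It follows that proximity to the initialization and prior probability are polynomially equivalent measures of how hard it is to reach a given loss. The statistical gap between Bayesian learning and regularized risk minimization is thus at most polynomial and does not grow with overparameterization.

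## A Related Works

**Entropy of Deterministic Training** Duvenaud et al. [14] track the entropy of gradient descent through its Jacobian. Clerico et al. [11] derive PAC-Bayesian bounds from the same change of variables, with a Hessian term that is evaluated along the trajectory. The closest work is [16], which bounds the divergence by $\mathcal O(t+t^2)$ for infinitely wide fully connected networks and losses with bounded derivatives. Theorem 3 gives a bound that is known before training and holds at every width, with an exponent that depends on the architecture. The bounds for Langevin dynamics in [23] rely on injected noise.

**Distance from Initialization** Nagarajan and Kolter [24] asked whether the distance from a random initialization controls capacity independently of width, and treated linear networks. Theorem 4 gives a positive answer for smooth activations, but it does not cover their ReLU case. Daniely and Granot [13] obtain logarithmic width dependence for two-layer networks with Lipschitz activations. The bounds for deeper networks in [5, 12, 21] involve spectral norms of the layers, whose product grows with the widths in the present scaling.

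**Bayesian Learning and Prior Volume** For Gaussian process priors, the relation between prior mass and approximation in the reproducing kernel norm is classical [30]. Buzaglo et al. [8] bound the prior mass of quantized interpolating networks when a narrow teacher exists, at a cost that grows with the number of student neurons. Alexander et al. [1] separate guess-and-check from gradient descent in wide matrix factorization. This is consistent with Corollary 6, which measures distance in units of the prior and allows additional samples. Vaintrob and Hänni [29] compare Bayesian networks of infinite and polynomial width in mean-field scaling. Problem (4) is used in randomize-then-optimize [4] and anchored ensembles [26]. Hron et al. [15] transport the prior to the posterior as the width tends to infinity.

**Wide Networks** Kernel limits are established in [18] and, for general architectures, in [32]. Our rules for building units are modeled on the tensor programs used there. Liu et al. [20] bound the spectral norm of the Hessian on a ball for wide networks, which does not give a dimension-free bound on its trace. Huang and Yau [17] describe training through a hierarchy of derivative kernels, whereas Theorem 8 uses only function values.

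**Techniques** Comparing a semigroup at two points without reference to the dimension is the idea of Wang's Harnack inequality [31]. Ambrosio et al. [3] combine such comparisons with semigroup representations to obtain pointwise estimates on Gaussian space. Reused weights are handled by Gaussian conditioning [7, 32]. The density bound for a global minimizer follows the Alexandrov–Bakelman–Pucci contact set argument [9]. Estimating gradients by Gaussian finite differences is standard [25].

## B Discussion of the Assumptions

1. The proof of Theorem 2 uses two additional derivatives for each weight layer. We therefore assume $C^\infty$ nonlinearities, and we prove nothing for ReLU.

2. The constants depend on the depth, the nonlinearities and the number of tokens. The values given by the proof grow rapidly with depth, so the results are statements about scaling and do not provide useful numerical certificates.

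3. Every trained parameter is Gaussian at initialization, and distance is measured in units of the prior. If an algorithm moves a distance that grows with the width, as in mean-field training, our bounds grow accordingly.

4. Corollary 6(b) concerns a global minimizer, which gradient descent need not find. We also make no claim that the posterior can be sampled in polynomial time, and we give no rate for $K$ in Theorem 8.

## C Additional Proofs

The proofs in this appendix use Theorem 2, which is proved in Appendix D.

*Proof of Theorem 3.* (a) Write $\Lambda=\Lambda_L(\theta_0)$. Since $\frac{\rm d}{{\rm d}t}L(\theta_t)=-\|\nabla L(\theta_t)\|^2$ and $L\ge0$,

$$\|\theta_t-\theta_0\|^2\le t\int_0^t\|\nabla L(\theta_\tau)\|^2{\rm d}\tau\le tL(\theta_0)\le t\Lambda.\tag{7}$$

Thus the flow exists for all $t\ge0$. The map $\theta_0\mapsto\theta_t$ is smooth and injective, with positive Jacobian determinant. By Eq. (3),

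$$|\Delta V-\Delta S|\le t\Lambda(1+\sqrt{t\Lambda})^\kappa\le t(1+\sqrt t)^\kappa\,\Lambda(1+\sqrt\Lambda)^\kappa .$$

Taking expectations proves (a).

(b) Let $\kappa_1$ be the exponent in Theorem 2, and put $a_i=\eta_i\Lambda_{L_i}(\theta_0)(2+\rho)^{\kappa_1}$. Then $\eta_iM_{L_i}\le a_i$ on the ball of radius $\rho+1$ around $\theta_0$. Markov's inequality and the assumption on $\eta T$ give

$$\Pr\big(\max_ia_i>\tfrac12\big)\le4C_2\,\eta T(2+\rho)^{2\kappa_1}\le\frac\delta2,\qquad\Pr\Big(\sum_ia_i>B\Big)\le\frac\delta2,$$

where $B=2C_1T(2+\rho)^{\kappa_1}/\delta$. Let $G$ be the set of $\theta_0$ for which neither event occurs and all iterates stay within distance $\rho$ of $\theta_0$.

The map $f:\theta_0\mapsto\theta_I$ is injective on $G$. Indeed, suppose two trajectories started in $G$ satisfy $\theta_i=\theta_i'$. Each step has length at most $\frac12$, so $\|\theta_{i-1}-\theta'_{i-1}\|\le1$. The segment between these points lies within $\rho+1$ of $\theta_0$, where $\eta_i\nabla L_i$ is $\frac12$-Lipschitz. Hence $\|\theta_{i-1}-\theta'_{i-1}\|\le\frac12\|\theta_{i-1}-\theta'_{i-1}\|$, so the previous iterates coincide as well.

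We have $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. On $G$, the contribution of step $i$ to $\Delta V-\Delta S$ is therefore

$$-\eta_i\theta_{i-1}\cdot\nabla L_i+\tfrac12\eta_i^2\|\nabla L_i\|^2-\log\det(I-\eta_i\nabla^2L_i)\le a_i+a_i^2\le2a_i .$$

A change of variables gives $p(G\cap f^{-1}(A))\le e^{2B}p(A)$, which proves (b). $\square$

*Proof of Theorem 4.* Fix $\theta_0$, put $X=R-r$, and take all suprema over the ball. Let $\varepsilon_a$ be independent signs and $g_a$ independent standard Gaussians. Symmetrization, contraction and the comparison of signs with Gaussians [19] give, for either choice of sign,

$$\mathbb E_S\sup(\pm X)\le\frac2m\,\mathbb E\sup\sum_a\varepsilon_aY(\theta,s_a)\le\sqrt{\frac{2\pi}m}\;\mathbb E\sup\frac1{\sqrt m}\sum_ag_aY(\theta,s_a).$$

For fixed $S$, the function $m^{-1/2}\sum_ag_aY(\theta,s_a)$ is a unit in $(\theta,g)$ by (N3). Its architecture depends on neither $S$ nor $m$. After averaging over $\theta_0$, Theorem 2 bounds the last expectation by $C(1+\rho)^\kappa$. Finally,

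$$\sup|X|\le\sup X+\sup(-X)+|X(\theta_0)|,$$

and $\mathbb E_S|X(\theta_0)|\le1/(2\sqrt m)$. $\square$

*Proof of Theorem 5.* Couple $\theta\sim p_\lambda$ with $\theta_0$ as in Eq. (2). By Eq. (1),

$$F_{\rm Bayes}(\lambda)\ge\mathbb E\Big[L(\theta)+\frac{\|\theta-\theta_0\|^2}{2\lambda}\Big]\ge F_{\rm opt}(\lambda).$$

For the other direction, define $\Phi(\theta)=\theta+T\nabla L(\theta)$ and $E=\{\theta:I+T\nabla^2L(\theta)\succeq0\}$. The first and second order conditions for a minimum give $\theta_0=\Phi(\hat\theta_T)$ and $\hat\theta_T\in E$. So $\hat\theta_T\in A$ implies $\theta_0\in\Phi(A\cap E)$, and the area formula yields

$$\hat q_T(A)\le\int_{A\cap E}p(\Phi(\theta))\det\big(I+T\nabla^2L(\theta)\big)\,{\rm d}\theta .$$

We have $p(\Phi(\theta))\le p(\theta)e^{-T\theta\cdot\nabla L(\theta)}$. On $E$, the eigenvalues of $I+T\nabla^2L$ are nonnegative, so $1+x\le e^x$ bounds the determinant by $e^{T\operatorname{Tr}\nabla^2L}$. Hence

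$$\frac{{\rm d}\hat q_T}{{\rm d}p}\le e^{-T\mathsf NL}.$$

Comparing the objective at $\hat\theta_T$ and at $\theta_0$ gives $\|\hat\theta_T-\theta_0\|^2\le2TL(\theta_0)\le2T\Lambda$, where $\Lambda=\Lambda_L(\theta_0)$. Therefore

$$D_{\rm KL}(\hat q_T\|p)\le T\,\mathbb E|\mathsf NL(\hat\theta_T)|\le T\,\mathbb E\big[\Lambda(1+\sqrt{2T\Lambda})^\kappa\big],$$

which is at most $C(1+T)^\kappa$ after enlarging $\kappa$. Since $\mathbb E_{\hat q_T}[L]\le F_{\rm opt}(T)$, choosing $q=\hat q_T$ in Eq. (1) proves Eq. (5).

Now suppose $L\le1$, and let $A=\{L\le F_{\rm opt}(T)+\delta\}$. Markov's inequality gives $\hat q_T(A)\ge\delta/2$. Data processing gives

$$D_{\rm KL}(\hat q_T\|p)\ge\hat q_T(A)\log\frac1{p(A)}-\log2 .$$

Together these prove Eq. (6). $\square$

*Proof of Corollary 6.* We apply Theorem 5 to $L=r$. For any pair $(\theta_0,\theta)$ that is independent of $S$ and has $\theta_0\sim p$,

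$$\mathbb E_S[F_{\rm opt}(T)]\le\mathbb E[R(\theta)]+\frac{\mathbb E\|\theta-\theta_0\|^2}{2T}.\tag{8}$$

(a) Draw $S$ independently of the algorithm, and take $\theta=\hat\theta$ and $T=\rho^2/\delta$. Theorem 1 and Eqs. (1), (5) and (8) give

$$\mathbb E_S\mathbb E_{p_\lambda}[R]\le\mathbb E[R(\hat\theta)]+\frac\delta2+\frac{C(1+T)^\kappa}\lambda+\frac\lambda{8m}.$$

Under the stated conditions, the last two terms sum to at most $\delta/2$.

(b) Since $p_\lambda\le e^\lambda p$, Eq. (2) couples $\theta\sim p_\lambda$ with $\theta_0$ so that $\mathbb E\|\theta-\theta_0\|^2\le2\lambda$. Apply Theorem 1 to $\hat q_T$ with parameter $\sqrt m$. By Eq. (8),

$$\mathbb E[R(\hat\theta_T)]\le\mathbb E_{p_\lambda}[R]+\frac\lambda T+\frac{C(1+T)^\kappa+1/8}{\sqrt m}.$$

Each of the last two terms is at most $\delta/2$. $\square$

*Proof of Proposition 7.* Moving $a$ to $\rho$ and each $w_j$ to the nearest multiple of $\pi\rho^{-k}$ gives $L=0$. The expected squared displacement is at most $\rho^2+1+\pi^2\rho^2/4\le4\rho^2$. Hence $F_{\rm opt}(T)\le2\rho^2/T$.

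If $L\le\frac1{10}$, then $a\ge\rho/2\ge1$ and $\frac1n\sum_j\sin^2(a^kw_j)\le\frac15$. Given such an $a$, the summands are independent under the prior, with mean $\frac12(1-e^{-2a^{2k}})>0.43$. Hoeffding's inequality gives $p(L\le\frac1{10})\le e^{-n/10}$. Thus $\mathbb E_p[e^{-nL}]\le2e^{-n/10}$, and

$$F_{\rm Bayes}(n)\ge\frac1{10}-\frac{\log2}n\ge\frac1{20},$$

because $n\ge16$. Letting $\rho\to\infty$ in Eq. (5) shows that $\kappa\ge k+1$. $\square$

## D Analysis of Networks of Arbitrary Width

We write $\|\cdot\|_{L^k}$ for norms under the standard Gaussian measure, and $f^*_\rho(\theta)=\sup_{\|h\|\le\rho}|f(\theta+h)|$. The Ornstein–Uhlenbeck semigroup is

$$P_tf(\theta)=\mathbb E_{\xi\sim p}\big[f\big(e^{-t}\theta+\sqrt{1-e^{-2t}}\,\xi\big)\big].$$

It preserves $p$ and is a contraction on every $L^k$. For smooth $f$ with polynomially growing derivatives, which includes every unit, $\frac{\rm d}{{\rm d}t}P_tf=-P_t\mathsf Nf$. Consequently, at every point,

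$$f=\int_0^\infty e^{-t}P_t(f+\mathsf Nf)\,{\rm d}t.\tag{9}$$

**Lemma 9.** *Let $f$ be as above, and suppose $|f+\mathsf Nf|\le A\zeta$, where $A\ge0$ is continuous, $\zeta\ge0$ is measurable and $\mathbb E_p[e^{\zeta^2/4}]\le B$. Then for $k\ge1$,*

$$\|f^*_\rho\|_{L^k}\le C(k,B)\,(1+\rho)\,\|A^*_\rho\|_{L^{2k}} .$$

*Proof.* Let $\|h\|\le\rho$. The Gaussian measures that define $P_t$ at $\theta+h$ and at $\theta$ have KL divergence

$$\frac{\|h\|^2}{2(e^{2t}-1)}\le\frac{\rho^2}{4t}.$$

Put $X_t=\log P_t(e^{\zeta^2/4})\ge0$. The Donsker–Varadhan inequality $\mathbb E_\nu[g]\le D_{\rm KL}(\nu\|\mu)+\log\mathbb E_\mu[e^g]$, with $g=\zeta^2/4$, gives

$$P_t(\zeta^2)(\theta+h)\le\rho^2/t+4X_t(\theta).$$

Also $P_t(A^2)(\theta+h)\le P_t((A^*_\rho)^2)(\theta)$, since $\|e^{-t}h\|\le\rho$. Neither bound depends on $h$. By Eq. (9) and Cauchy–Schwarz,

$$f^*_\rho\le\int_0^\infty e^{-t}\sqrt{P_t((A^*_\rho)^2)}\,\Big(\frac\rho{\sqrt t}+2\sqrt{X_t}\Big)\,{\rm d}t .$$

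The first square root has $L^{2k}$ norm at most $\|A^*_\rho\|_{L^{2k}}$. Since $\mathbb E_p[e^{X_t}]\le B$, the $L^{2k}$ norm of $\sqrt{X_t}$ is bounded in terms of $k$ and $B$. The inequalities of Minkowski and Hölder, with $\int_0^\infty e^{-t}t^{-1/2}{\rm d}t=\sqrt\pi$, finish the proof. $\square$

We next show that differentiation does not add layers. The *level* of an architecture is its largest number of nested applications of (N3). Let $\gamma(\tau)$ be either the line $\theta+\tau\xi$ or the circle $\theta\cos\tau+\xi\sin\tau$. For $\ell=0,1,2$, define

$$f^{[\ell]}(\theta,\xi)=\frac{{\rm d}^\ell}{{\rm d}\tau^\ell}f(\gamma(\tau))\Big|_{\tau=0}.$$

For the circle, $f^{[2]}=\xi^T\nabla^2f\,\xi-\theta\cdot\nabla f$, so

$$\mathsf Nf=-\mathbb E_\xi[f^{[2]}].\tag{10}$$

**Lemma 10.** *If $u$ is a unit, then $u^{[\ell]}$ is a unit in $(\theta,\xi)\in\mathbb R^{2N}$. Its architecture depends only on that of $u$, on $\ell$ and on the curve. Its level is at most that of $u$.*

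*Proof.* We use induction on the construction of $u$. The claim is clear for the constant. For (N1), the chain rule expresses $u^{[\ell]}$ as an allowed function of the $u_j^{[\ell']}$ with $\ell'\le\ell$. Rule (N2) commutes with differentiation.

For (N3), let $\Xi$ be the block of $\xi$ corresponding to $W$, and let $\overline W$ be $W$ stacked on top of $\Xi$. By the Leibniz rule, $(Wx)_i^{[\ell]}$ is a fixed linear combination of entries of the vectors $\overline Wx^{[\ell']}$, where $x^{[\ell']}=(\alpha_ju_j^{[\ell']})_j$. It remains to supply the list required in (N3). Take

$$(x^1)^{[0]},\,(x^1)^{[1]},\,(x^1)^{[2]},\ \dots,\ (x^b)^{[0]},\,(x^b)^{[1]},\,(x^b)^{[2]}.\tag{11}$$

By the chain and Leibniz rules, each of these vectors is a smooth function of the coordinates outside $\overline W$ and of the products of $\overline W$ with earlier vectors. Initial segments of this list therefore have the required property. $\square$

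*Proof of Theorem 2.* We first prove that every architecture has an exponent $\kappa_0$ such that

$$\|u^*_\rho\|_{L^k}\le C_k(1+\rho)^{\kappa_0}\qquad\text{for all }k\ge1,\ \rho\ge0.\tag{12}$$

We use induction on the level, for all architectures and parameter spaces at once. Within a level, we use induction on the construction.

The constant satisfies Eq. (12). Rule (N1) preserves it because $|\phi(u_1,u_2,\dots)|\le C(1+\sum_j|u_j|^d)$ for some $d\ge1$. Rule (N2) preserves it by Minkowski's inequality.

Now let $u=(Wx)_i$ be given by (N3), and differentiate along the circle. By Eq. (10),

$$u+\mathsf Nu=\mathbb E_\xi\big[(2Wx-2\Xi x^{[1]}-Wx^{[2]})_i\big].\tag{13}$$

Apply Gram–Schmidt to the list (11). This produces orthogonal vectors $e_1,\dots,e_{3b}$, each of norm one or zero. By induction on $c$, the vector $e_c$ is determined by the coordinates outside $\overline W$ and by $\overline We_1,\dots,\overline We_{c-1}$. Conditionally on these variables, the restriction of $\overline W$ to the orthogonal complement of $e_1,\dots,e_{c-1}$ is still standard Gaussian. Thus $\overline We_c$ has conditional law $\mathcal N(0,\|e_c\|^2I)$.

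Since $\mathbb E[e^{g^2/4}]=\sqrt2$ for a standard Gaussian $g$, the variable

$$Z^2=\sum_{c=1}^{3b}\big((We_c)_i^2+(\Xi e_c)_i^2\big)\qquad\text{satisfies}\qquad\mathbb E_{\theta,\xi}[e^{Z^2/4}]\le8^b .$$

The vectors $x,x^{[1]},x^{[2]}$ lie in the span of the $e_c$. The integrand in Eq. (13) is therefore at most $(2\|x\|+2\|x^{[1]}\|+\|x^{[2]}\|)Z$ in absolute value. By Cauchy–Schwarz, $|u+\mathsf Nu|\le A\zeta$, where

$$A^2=9\sum_{\ell=0}^2\sum_j\alpha_j^2\,\mathbb E_\xi\big[(u_j^{[\ell]})^2\big],\qquad\zeta^2=\mathbb E_\xi[Z^2].$$

Jensen's inequality gives $\mathbb E_p[e^{\zeta^2/4}]\le8^b$. Moving the supremum inside the sums and the expectation, and using $\sum_j\alpha_j^2\le1$, we also get

$$\|A^*_\rho\|_{L^{2k}}^2\le9\sum_{\ell=0}^2\max_j\big\|(u_j^{[\ell]})^*_\rho\big\|_{L^{2k}}^2 .$$

On the right, the suprema and norms are taken in $\mathbb R^{2N}$. By Lemma 10, the $u_j^{[\ell]}$ have lower level than $u$, and their architectures are determined by that of $u$. They satisfy Eq. (12) by induction. Lemma 9 now proves Eq. (12) for $u$.

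We turn to the other terms of $M_u$. For derivatives along the line,

$$\mathbb E_\xi[(u^{[1]})^2]=\|\nabla u\|^2,\qquad\mathbb E_\xi[(u^{[2]})^2]=(\operatorname{Tr}\nabla^2u)^2+2\|\nabla^2u\|_{\rm Fro}^2 .$$

Moreover $\theta\cdot\nabla u=\mathsf Nu+\operatorname{Tr}\nabla^2u$, with $\mathsf Nu$ given by Eq. (10). Applying Eq. (12) to the units of Lemma 10 shows that $\|(M_u)^*_\rho\|_{L^k}\le C_k(1+\rho)^{\kappa_1}$ for some $\kappa_1$.

Finally, put $\kappa=\kappa_1+1$ and split $\mathbb R^N$ into the shells $2^j\le1+\|h\|<2^{j+1}$. Then

$$\Lambda_u\le\sum_{j\ge0}2^{-j\kappa}(M_u)^*_{2^{j+1}},$$

and the $L^k$ norms of the terms decay geometrically. $\square$

*Proof of Theorem 8.* A *statistic* assigns to each $Y\in\mathcal F$ a measurable function of $\xi_0,\dots,\xi_J$, where $J$ does not depend on $Y$. Tightness and convergence of statistics are always understood uniformly over $\mathcal F$. A statistic is *elementary* if it is a fixed bounded continuous function of finitely many fixed $Y(\theta^v)$. It is *accessible* if it is a limit in probability of elementary statistics. We must show that $Y(\theta_I)$ is accessible.

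Accessible statistics are tight. They are closed under continuous functions, limits in probability, and permutations of $\xi_1,\xi_2,\dots$. Each $Y(\theta^v)$ is tight by Theorem 2, and is therefore accessible.

Let $\mathbb E_j$ denote integration over $\xi_j$ alone. We claim that if $X$ is accessible and $\mathbb E_j[X^2]$ is tight, then $\mathbb E_j[X]$ is accessible. Clipping $X$ to $[-B,B]$ changes $\mathbb E_j[X]$ by at most $\mathbb E_j[X^2]/B$, so we may assume that $X$ is bounded. It is then an $L^1$ limit of elementary statistics, so we may assume that it is elementary. Now average $K$ copies of $X$, replacing $\xi_j$ by a different unused sample in each. This average is elementary, and its $L^2$ distance from $\mathbb E_j[X]$ is at most $\sup|X|/\sqrt K$. The claim follows.

We show by induction on $i$ that $h=\theta_i-\theta_0$, which is a function of $\xi_0$, has two properties: $\|h\|$ is tight and $h\cdot\xi_1$ is accessible. Both hold for $i=0$. Assume them for some $i$. By the claim, $\|h\|^2=\mathbb E_1[(h\cdot\xi_1)^2]$ is accessible.

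*Values.* Fix $\tau$, and let $\vartheta_\tau=\xi_0\cos\tau+\xi_1\sin\tau$. For $t>0$, put $\beta=(e^{2t}-1)^{-1/2}$. A Gaussian change of measure gives

$$P_tY(\vartheta_\tau+h)=\mathbb E_2\Big[Y\big(e^{-t}\vartheta_\tau+\sqrt{1-e^{-2t}}\,\xi_2\big)\,e^{\beta h\cdot\xi_2-\beta^2\|h\|^2/2}\Big].$$

The integrand is accessible. By Cauchy–Schwarz, its second moment in $\xi_2$ is at most $\big(P_t(\|Y\|^4)(\vartheta_\tau)\big)^{1/2}e^{3\beta^2\|h\|^2}$, which is tight. So the left side is accessible. For each coordinate $a$, Theorem 2 gives

$$|P_tY_a-Y_a|(\vartheta_\tau+h)\le\int_0^tP_{t'}|\mathsf NY_a|(\vartheta_\tau+h)\,{\rm d}t'\le(1+\|h\|)^\kappa\int_0^tP_{t'}\Lambda_{Y_a}(\vartheta_\tau)\,{\rm d}t'.$$

The last integral has expectation at most $Ct$. Letting $t\to0$ shows that $g(\tau):=Y(\vartheta_\tau+h)$ is accessible. In particular, so is $g(0)=Y(\theta_i)$.

*Derivatives.* Put $\dot\vartheta_\tau=-\xi_0\sin\tau+\xi_1\cos\tau$. With derivatives taken along the circle,

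$$g_a''(\tau)=Y_a^{[2]}(\vartheta_\tau+h,\dot\vartheta_\tau)+h\cdot\nabla Y_a(\vartheta_\tau+h).$$

The pair $(\vartheta_\tau,\dot\vartheta_\tau)$ is standard Gaussian. By Lemma 10 and Theorem 2, $|g_a''(\tau)|\le\Lambda_\tau(1+\|h\|)^\kappa$ for a random variable with $\mathbb E[\Lambda_\tau]\le C$. Taylor's formula then shows that $(g_a(\tau)-g_a(0))/\tau$ converges in probability to $g_a'(0)=\xi_1\cdot\nabla Y_a(\theta_i)$. This statistic is therefore accessible.

*Update.* If $i<I$, then

$$(\theta_{i+1}-\theta_0)\cdot\xi_1=h\cdot\xi_1-\sum_{a=1}^m\partial_a\mathcal L_{i+1}(Y(\theta_i))\;\xi_1\cdot\nabla Y_a(\theta_i)$$

is accessible. The norm $\|\theta_{i+1}-\theta_0\|$ is tight, because $Y(\theta_i)$ and $\|\nabla Y_a(\theta_i)\|$ are tight by Theorem 2. This completes the induction. The argument for values, applied at $i=I$, proves the first assertion.

For the second assertion, the law of $\psi(Y_n(\theta^{v^1}),\dots,Y_n(\theta^{v^K}))$ converges to a limit determined by the limiting finite-dimensional laws. For every $n$, it is within Prokhorov distance $\delta$ of the law of $Y_n(\theta_I)$. Since $\delta$ is arbitrary, the latter laws form a Cauchy sequence, and their limit is determined in the same way. $\square$
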